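# The band edges of the unitary multichannel white-noise Schrödinger operator: from an exact Born equation to the Kingman simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the band-edge limits of the integrated density of states of the $N$-channel operator $-\partial_x^2+A+W(x)$, where $W$ is Hermitian white noise in the unitary class and $A$ is a constant Hermitian matrix. The number of channels, the matrix $A$ and the noise strength may vary arbitrarily. Energy is centred and scaled by an explicit rule taken from the self-consistent Born approximation. The limit profiles form a space homeomorphic to the infinite-dimensional Kingman simplex, and each is characterized by a system of differential equations. Halperin's profile is one point of this space. The Painlevé I profile of Fyodorov and Le Doussal is another, and it is reached if and only if a Lindeberg condition holds. For every profile we find the logarithm of the Lifshitz tail up to a constant factor. All exponents between $5/4$ and $3/2$ occur.

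---

Two band edges of white-noise wires in the unitary class have been studied in detail. For one channel, Frisch, Lloyd and Halperin expressed the integrated density of states (IDOS) through Airy functions, with Lifshitz exponent $3/2$ [1]. For $N$ identical channels, Fyodorov and Le Doussal obtained an Airy Hankel determinant [2]. Its large-$N$ limit is governed by a tritronquée solution of Painlevé I [2,3] and has exponent $5/4$. Fyodorov has treated the other two Dyson classes [4], and Grabsch has found the individual Lyapunov exponents [5].

The channels of a waveguide are not identical, since each opens at its own threshold. Which thresholds lead to the Painlevé edge, and what replaces it for the others?

Thresholds enter as the external matrix of the Kontsevich integral [6]; see also Appendix E3 of [4]. Large external matrices have been handled in two ways. Grosse, Steinacker, Sako and Wulkenhaar renormalized the integral for power-law spectra, in the planar limit or genus by genus [7]. Such expansions do not by themselves determine an edge profile, to which all genera contribute. Bertola and Cafasso proved convergence to solutions of the Painlevé I hierarchy for specially constructed complex sources, by Riemann–Hilbert analysis [8].

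Here we answer the question for every sequence of real thresholds. The main observation is that the averaged Green functions of the channels are Herglotz functions which obey a closed system of differential equations. Their positivity gives estimates that are uniform in all parameters. The answer resembles the Lévy–Khintchine classification, with Painlevé I in the role of the Gaussian law. A random-matrix analogue is the multiparameter Airy kernel of Borodin and Péché [9].

Consider, on $[0,L]$ with Dirichlet conditions, the operator

$$
\mathcal H_L=-\partial_x^2+A+W(x),\qquad \langle W_{ij}(x)W_{kl}(x')\rangle=2T\delta_{il}\delta_{jk}\delta(x-x'). \tag{1}
$$

By unitary invariance we take $A=\mathrm{diag}(a_1\le\dots\le a_N)$. We call the data $(N,A,T)$ a *wire*. Let $\nu(E)$ be its IDOS per unit length as $L\to\infty$. For $E$ in the upper half-plane $\mathbb H$, let

$$
R_j(E)=\lim_{L\to\infty}\frac1L\int_0^L\big\langle(\mathcal H_L-E)^{-1}_{jj}(x,x)\big\rangle\,dx .
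$$

Each $R_j$ is Herglotz, that is, holomorphic in $\mathbb H$ with nonnegative imaginary part. In the End Matter we show that

$$
u=E+2T\sum_jR_j,\qquad \frac1{4R_j^2}=a_j-u-T^2\,\frac{\partial_E^2\sqrt{R_j}}{\sqrt{R_j}}, \tag{2}
$$

where the first equation defines $u$. Without its last term, (2) is the self-consistent Born approximation. That one term therefore accounts for all crossed diagrams. The second equation has the Gelfand–Dickey form, and finite systems of this type are known as coupled Painlevé II equations [10].

The Born approximation has a sharp edge $E^*$. To locate it, define $u_*<a_1$ and $\kappa_j=(a_j-u_*)^{1/2}$ by $\frac T2\sum_j\kappa_j^{-3}=1$. Then put

$$
E^*=u_*-T\sum_j\kappa_j^{-1},\qquad \xi=\Big(\sum_j\kappa_j^{-5}\Big)^{1/5},\qquad \ell_j=\frac1{\xi\kappa_j}. \tag{3}
$$

The *edge profile* of the wire is

$$
\Phi(X)=\xi\,\nu(E^*+T\xi X). \tag{4}
$$

For $A=0$ and $T=J^2/2N$, the window $T\xi$ is of order $N^{-4/5}$, as in [2].

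After rescaling length and shifting energy we may assume $\xi=1$ and $u_*=0$. Then $a_j=\ell_j^{-2}$ and $T=2/\sum_j\ell_j^3\le2$, so $\Phi$ depends only on $\boldsymbol\ell=(\ell_j)$. Wires correspond to the finitely supported sequences with $\sum_j\ell_j^5=1$. These are dense in

$$
\mathcal K=\Big\{\boldsymbol\ell:\ \ell_1\ge\ell_2\ge\dots\ge0,\quad \gamma:=1-\sum_j\ell_j^5\ge0\Big\},
$$

which is compact under coordinatewise convergence. In the variables $\ell_j^5$ it is the Kingman simplex [11].

For $\boldsymbol\ell\in\mathcal K$, consider the following system on $\mathbb H$. Primes denote $\partial_X$, and $j$ runs over the indices with $\ell_j>0$.

$$
\frac1{4R_j^2}=\frac1{\ell_j^2}-v-\frac{(\sqrt{R_j})''}{\sqrt{R_j}}, \tag{5}
$$

$$
-X=\frac\gamma8\,(v''+3v^2)+\sum_j\Big(2R_j-\ell_j-\tfrac12\ell_j^3v\Big). \tag{6}
$$

For a wire this is (2), with $v(X)=u(E^*+TX)$. Dropping all derivatives gives $f(-v)=-X$, where

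$$
f(z)=\tfrac38\gamma z^2+\sum_j\Big[(\ell_j^{-2}+z)^{-1/2}-\ell_j+\tfrac12\ell_j^3z\Big]. \tag{7}
$$

For $X<0$ define $k(X)>0$ by $f(k^2)=|X|$. The Born solution $v_{\rm B}$ is the analytic continuation of $-k^2$ to a narrow sector around the negative axis, which is fixed in Sec. II. A solution of (5)–(6) is *admissible* if $v$ and all $R_j$ are Herglotz, and $v/v_{\rm B}\to1$ at infinity along each ray of that sector lying in $\mathbb H$.

**Theorem 1 (classification).**

*(a) For every $\boldsymbol\ell\in\mathcal K$ there is exactly one admissible solution. The function*

$$
\Phi_{\boldsymbol\ell}(X)=\frac1{2\pi}\int_{-\infty}^X\operatorname{Im}v(t+i0)\,dt
$$

*is finite and locally Lipschitz. For a wire it equals the profile (4).*

*(b) The map $\boldsymbol\ell\mapsto\Phi_{\boldsymbol\ell}$ is injective, and it is continuous for locally uniform convergence. Hence the profiles of a sequence of wires converge if and only if every $\ell_j$ converges, and the possible limits are exactly the $\Phi_{\boldsymbol\ell}$ with $\boldsymbol\ell\in\mathcal K$.*

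*(c) For $\boldsymbol\ell=0$ one has $v(X)=-2^{9/5}y_1(2^{2/5}X)$. Here $y_1$ is the tritronquée solution of $y''=6y^2+t$ with $y_1\sim\sqrt{-t/6}$ in $-\pi/5<\arg t<7\pi/5$ [12]. Thus the profiles converge to the Painlevé I profile if and only if*

$$
\frac{\kappa_1^{-5}}{\sum_j\kappa_j^{-5}}\longrightarrow0 . \tag{8}
$$

In the normalization of [2], $\Phi_0(X)=2\Phi^{[2]}(X/2)$. Halperin's profile corresponds to $\boldsymbol\ell=(1,0,\dots)$.

To describe the tails, put $T_{\boldsymbol\ell}=\lim_{z\to\infty}z/f(z)$. This equals $2/\sum_j\ell_j^3$ if $\gamma=0$ and the sum converges. Otherwise it is zero.

**Theorem 2 (tails).** *Let $\boldsymbol\ell\in\mathcal K$.*

*(a) For all sufficiently negative $X$,*

$$
c\,|X|\,k(X)\le-\log\Phi_{\boldsymbol\ell}(X)\le3\,|X|\,k(X). \tag{9}
$$

*The left inequality holds for $X\le-C$, with absolute constants $c,C>0$.*

*(b) As $X\to-\infty$, $\;-|X|^{-3/2}\log\Phi_{\boldsymbol\ell}(X)\to\frac43\sqrt{T_{\boldsymbol\ell}}$.*

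*(c) If $f(z)\sim f_\infty z^p$ as $z\to+\infty$, with $1<p\le2$, then as $X\to+\infty$*

$$
\Phi_{\boldsymbol\ell}(X)\sim\frac{\sin(\pi/p)}{2\pi(1+1/p)}\,f_\infty^{-1/p}X^{1+1/p}.
$$

As an example, take thresholds obeying the Weyl law $a_j\sim j^{2/d}$ of a cross-section of real dimension $d>0$, and keep the first $N$. Fix $u_*<a_1$ and tune the disorder to $T_N=2/\sum_{j\le N}\kappa_j^{-3}$. For $d<5$ the length $\xi$ converges, so the limit has $\gamma=0$ and $\ell_j\sim\text{const}\cdot j^{-1/d}$. Comparing (7) with an integral gives the following table, whose entries hold up to constant factors.

| | $T_N$ | $f(z)$ | $-\log\Phi$ as $X\to-\infty$ |
|---|---|---|---|
| $d<3$ | $1$ | $z$ | $\lvert X\rvert^{3/2}$ |
| $d=3$ | $1/\log N$ | $z\log z$ | $\lvert X\rvert^{3/2}/\sqrt{\log\lvert X\rvert}$ |
| $3<d<5$ | $N^{3/d-1}$ | $z^{(d-1)/2}$ | $\lvert X\rvert^{d/(d-1)}$ |
| $d\ge5$ (Painlevé I) | $N^{3/d-1}$ | $z^2$ | $\lvert X\rvert^{5/4}$ |

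For $3<d<5$ the allowed side behaves as $X^{(d+1)/(d-1)}$. If $T$ is instead held fixed and $d\ge3$, then $u_*\to-\infty$ and (8) holds. The intermediate exponents thus appear at a tuned disorder strength, in total dimension between four and six. They may be compared with the disorder-driven band-edge transitions predicted above four dimensions for local noise [13]. The noise in (1), however, couples all channels equally.

In summary, the Halperin and Painlevé edges are two points of a compact family with infinitely many parameters, all of which are determined by the profile. The results concern the IDOS in the unitary class. We do not construct limiting operators, and when $T_{\boldsymbol\ell}=0$ and $\boldsymbol\ell\ne0$ we do not determine the sharp constant in (9).

## End Matter

*A. The finite-$N$ input.*— Let $\phi_a(E)=(\mathrm{Ai}-i\,\mathrm{Bi})\big((a-E)/T^{2/3}\big)$, and set

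$$
\tau_A=\frac{\mathrm{Wr}_E(\phi_{a_1},\dots,\phi_{a_N})}{\prod_{i<j}(a_j-a_i)},\qquad \Xi_A=-T\partial_E\log\tau_A .
$$

The function $\tau_A$ is entire in all its variables, and $\tau_\emptyset=1$. We need that $\tau_A$ has no zeros in $\overline{\mathbb H}$, that $\nu(-\infty)=0$, and that

$$
R_j=\partial_{a_j}\Xi_A,\qquad \nu=-\pi^{-1}\operatorname{Im}\Xi_A\quad\text{on }\mathbb R. \tag{10}
$$

This is the external-matrix form of the formula of [2,4]. We include a proof for completeness. It uses the complex energies of [4] and the complex Langevin idea [14].

Put $S=A-E$, with $\operatorname{Im}S\le-\eta<0$. Solutions of $\psi''=(S+W)\psi$ satisfy $\partial_x\operatorname{Im}(\psi^\dagger\psi')\le-\eta|\psi|^2$. On a unit interval,

$$
\int|\psi|^2\ge\mu\,(|\psi|^2+|\psi'|^2)\big|_{\text{right end}},
$$

where the random variable $1/\mu$ has all moments. Indeed, let $\mathcal B$ be the primitive of $W$ vanishing at the right end. The pair $(\psi,\psi'-\mathcal B\psi)$ solves an ordinary linear system. It stays close to free motion over a length $c/(1+\sup\|\mathcal B\|+\|S\|^{1/2})$, and $\mu$ may be taken proportional to the cube of that length.

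The Riccati flow $\partial_xZ=S-Z^2+W$ therefore preserves $\mathcal D=\{\operatorname{Im}Z<0\}$. After a unit step, $\|Z\|\le1/(\eta\mu)$ and $\operatorname{Im}Z\le-\eta\mu$. This also holds for Dirichlet initial data. The unit steps are independent, identically distributed holomorphic maps of $\mathcal D$ into compact subsets. Such maps strictly contract the Carathéodory metric [15]. Hence $Z(x)$ converges in law, with bounded moments, to a limit $Z_\infty$ independent of the initial data. The bounds are locally uniform in $S$.

Let $\lambda(t)=t-i\chi(t)$, where $\chi\ge1$ is smooth, equal to $1$ for $t\ge0$ and to $|t|$ for $t\le-2$. On the cycle $\mathcal C=\{\lambda(H):H=H^\dagger\}\subset\mathcal D$ define

$$
\mathcal I(g)=\int_{\mathcal C}g\,e^{-V}dZ,\qquad V=T^{-1}\operatorname{Tr}(Z^3/3-SZ).
$$

The Harish-Chandra–Itzykson–Zuber and Andréief formulas give $\mathcal I(1)=\text{const}\cdot\tau_A(E)$, as in [6].

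If $g$ is bounded and holomorphic on $\mathcal D$, so is $g_x(Z)=\langle g(Z(x))\mid Z(0)=Z\rangle$. Its derivatives are bounded on $\mathcal C$ by Cauchy's estimate. The backward equation reads

$$
\partial_xg_x=Te^{V}\sum_{i,j}\partial_{Z_{ji}}\big(e^{-V}\partial_{Z_{ij}}g_x\big).
$$

By Stokes' theorem $\mathcal I(g_x)$ is constant. Letting $x\to\infty$ gives $\mathcal I(g)=\mathcal I(1)\langle g(Z_\infty)\rangle$. In particular,

$$
\tau_A(E+iTt)=\tau_A(E)\,\langle e^{-it\operatorname{Tr}Z_\infty}\rangle,\qquad t\ge0 .
$$

Now $\tau_A\not\equiv0$, because it is a Wronskian of linearly independent eigenfunctions, or Jordan chains, of $T^2\partial_E^2+E$. So $\tau_A$ has no zero in $\mathbb H$, and $\langle\operatorname{Tr}Z_\infty\rangle=\Xi_A$.

For the Dirichlet fundamental matrix $Y$ we have $\partial_L\log\det Y=\operatorname{Tr}Z$. Hence $L^{-1}\langle\log\det Y(L)\rangle\to\Xi_A$, together with derivatives in $S$. The Gel'fand–Yaglom formula gives

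$$
\partial_{a_j}\log\det Y=\int_0^L(\mathcal H_L-E)^{-1}_{jj}\,dx,\qquad -\operatorname{Im}\log\det Y=\int\mathcal N_L(t)\operatorname{Im}\frac{dt}{t-E},
$$

where $\mathcal N_L$ counts levels. The first unit interval has a finite mean contribution, by the form bound $\mathcal H_1\ge-\frac12\partial_x^2-C(1+\sup\|\mathcal B\|^2)$. The same bound and Neumann bracketing give $\nu(-\infty)=0$.

A real zero of $\tau_A$ would be a double pole of the Herglotz function $\sum_jR_j=T\partial_E^2\log\tau_A$, which is impossible. Stieltjes inversion now gives (10). By min–max, adding a channel cannot decrease $\mathcal N_L$, so it cannot increase $\operatorname{Im}\Xi$.

*B. Adding a channel, and closure of the Born equation.*— From now on a prime means $T\partial_E=\partial_X$. For a set $B$ of thresholds put $u_B=E+2(\log\tau_B)''$. By (10), $u_A=u$.

We have $\phi_a''+E\phi_a=a\phi_a$. Crum's theorem [16] states that $\psi=\tau_{B\cup a}/\tau_B$ then solves $\psi''+u_B\psi=a\psi$. Put $w=-\psi'/\psi=\Xi_{B\cup a}-\Xi_B$. Since $u_{B\cup a}=u_B-2w'$,

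$$
w^2-w'=a-u_B,\qquad w^2+w'=a-u_{B\cup a}. \tag{11}
$$

In $\mathbb H$ we have $\operatorname{Im}w\le0$ and $\operatorname{Im}w^2<0$. Hence $\operatorname{Re}w>0$.

Take $a=a_j$. Write $w_j^-$ for the case $B=A\setminus a_j$, and $w_j^+$ for the case $B=A$, in which channel $j$ is duplicated. Differentiating the first equation of (11) in $a$ gives $2w_j^-R_j-R_j'=1$. Substituting $w_j^-=(1+R_j')/2R_j$ in the second equation gives (2).

The confluent form of Jacobi's Wronskian identity is $\tau_A^2R_j=\text{const}\cdot\tau_{A\setminus a_j}\tau_{A\cup a_j}$. Its logarithmic derivative is $R_j'/R_j=w_j^--w_j^+$. Therefore

$$
1/R_j=w_j^++w_j^- . \tag{12}
$$

# Supplemental Material

## I. Conventions and analytic tools

We write $y=\operatorname{Im}X$. Constants $c,C$ do not depend on $\boldsymbol\ell$ unless indicated. The Nevanlinna representation of a Herglotz function $g$ gives, for real $x$ and $r>0$,

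$$
|g'|\le\frac{\operatorname{Im}g}{y},\qquad |g''|\le\frac{2\operatorname{Im}g}{y^2},\qquad |g(x+r\zeta)|\le C\,|g(x+ir)|\,\frac{1+|\zeta|^2}{\operatorname{Im}\zeta}. \tag{S1}
$$

We also use three standard consequences of that representation.

- Unless $g$ is a real constant, $\liminf|X|\operatorname{Im}g>0$ along every ray in $\mathbb H$.
- A family of Herglotz functions bounded at one point is normal, and convergence implies vague convergence of the boundary measures.
- The boundary measure and the limit of $g/X$ along a ray determine $g$ up to a real constant.

The following form of the Phragmén–Lindelöf principle is used three times.

**(PL)** *Let $F$ be holomorphic and polynomially bounded in a sector of opening $\pi/p$. If $F=O(e^{-c|X|^{p'}})$ on an interior ray, with $p'>p$, then $F\equiv0$.*

To prove it, map the sector to $\mathbb H$ and divide by a polynomial so that $|F|\le1$. For any $t>0$, the function $Fe^{-itX}$ is bounded on the real axis and on the ray. It is therefore bounded in the two sectors between them, and hence by $1$ throughout $\mathbb H$. Let $t\to\infty$.

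The probability measure $m=\gamma\delta_0+\sum_j\ell_j^5\delta_{\ell_j}$ on $[0,1]$ depends weakly continuously on $\boldsymbol\ell$, because $\ell_j\le j^{-1/5}$. We have $f=\int f_s\,dm(s)$, where

$$
f_s(z)=\frac{(1+s^2z)^{-1/2}-1+\frac12s^2z}{s^4}=z^2\int_0^1\frac{t^2}{1+ts^2z}\,\frac{dt}{\pi\sqrt{t(1-t)}} .
$$

For $z>0$ this gives

$$
\frac{3z^2}{8(1+s^2z)}\le f_s(z)\le\frac{3z^2}8,\qquad 1\le\frac{zf_s'(z)}{f_s(z)}\le2 . \tag{S2}
$$

In particular, $k$ increases with $|X|$, and $c|X|^{1/4}\le k(X)\le C|X|^{1/2}$ for $X\le-1$.

## II. Uniform comparison with the Born solution

### A. A fixed-point form of the equations

Put $z=-v$ and $z_j=1/(4R_j^2)-\ell_j^{-2}$. Then

$$
2R_j=\ell_j(1+\ell_j^2z_j)^{-1/2} \tag{S3}
$$

for one of the two choices of the root. Define

$$
Q_s[z]=-\frac{z''}{4(1+s^2z)}+\frac{5s^2z'^2}{16(1+s^2z)^2}.
$$

Equation (5) says that $z_j=z-\ell_j^2q_j$, with $q_j=Q_{\ell_j}[z_j]$. We label channels by $s=\ell_j$, counted with multiplicity. We add the label $s=0$, with $z_0=z$ and $q_0=-z''/4$. Wherever the roots in (S3) are principal, (6) becomes

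$$
\int\big[f_s(z-s^2q_s)+\tfrac12q_s\big]\,dm(s)=-X. \tag{S4}
$$

Fix $X_0\le-1$ and write $k=k(X_0)$. Set

$$
z=k^2(1+h),\qquad \|q\|=\sup_s\,(1+s^2k^2)\,|q_s|/k^4 .
$$

The functions $f_s(k^2(1+h))/f_s(k^2)$ are bounded by $9/2$ for $|h|\le1/2$. At $h=0$ they have value $1$ and derivative in $[1,2]$. Moreover $|s^2q_s|\le k^2\|q\|$ and $|q_s|\le\frac83f_s(k^2)\|q\|$.

After division by $f(k^2)=|X_0|$, the implicit function theorem therefore applies to (S4) with absolute constants. There are $0<\epsilon<\epsilon_1\le1/8$ with the following property. If $\|q\|\le\epsilon$ and $X$ lies in the disc

$$
D=\{|X-X_0|\le\epsilon|X_0|\},
$$

then (S4) has exactly one solution $z=z[q]$ with $|h|\le\epsilon_1$. This solution is holomorphic in $X$ and $q$, and

$$
|h|\le C\big(|X/X_0-1|+\|q\|\big)\le\epsilon_1/2,\qquad |z[q]-z[\tilde q]|\le Ck^2\|q-\tilde q\|. \tag{S5}
$$

The Born solution is $v_{\rm B}=-z[0]$. The sector in the definition of admissibility consists of the rays from the origin that meet $D$.

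Every wire is admissible. Indeed $\operatorname{Im}v\ge Ty$, so (5) and (S1) force $R_j\to0$ along each ray. Thus $v\sim TX$. Also $v_{\rm B}\sim TX$, because $f(z)\sim z/T$.

### B. The a priori estimate

**Lemma 1.** *There is an absolute constant $M$ such that, for every admissible solution and every $X\in D$ with $ky\ge M$, the roots in (S3) are principal and*

$$
z=z[q],\qquad \|q\|\le C(ky)^{-2}\le\epsilon,\qquad |v-v_{\rm B}|\le Cy^{-2}.
$$

*Proof.* We use a continuity argument of the kind familiar from local semicircle laws [17]. Since $R_j$ is Herglotz, (5) and (S1) give

$$
|z_j-z|\le 2y^{-2}\quad\text{throughout }\mathbb H . \tag{S6}
$$

Suppose that $|h|\le\epsilon_1$ at a point $X\in D$ with $ky\ge M$. By (S1) and (S6), $|z_j|\le Ck^2$ on the disc of radius $y/2$ about $X$. At $X$ itself, $\operatorname{Re}(1+\ell_j^2z_j)\ge\frac12(1+\ell_j^2k^2)$. Cauchy's estimate then gives $\|q(X)\|\le C(ky)^{-2}$, which is at most $\epsilon$ for large $M$. If the roots are principal at $X$, then $z=z[q]$, and (S5) improves the hypothesis to $|h|\le\epsilon_1/2$.

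Now replace $(X_0,X)$ by $(tX_0,tX)$ with $t\ge1$. This preserves both conditions on $X$. For large $t$, admissibility gives $|h|<\epsilon_1$. For large $t$ we also have $\operatorname{Im}v>2y^{-2}$, so $\operatorname{Im}z_j<0$, and the condition $\operatorname{Im}R_j\ge0$ selects the principal root.

As $t$ decreases to $1$, the roots remain principal while $|h|\le\epsilon_1$, and $|h|$ cannot reach $\epsilon_1$. This proves the first two assertions. The last follows from (S5). ∎

### C. An exponentially accurate approximation

**Lemma 2.** *Let $r=\epsilon|X_0|/2$. There is a holomorphic function $\hat v$ on $|X-X_0|\le r$, depending only on $\boldsymbol\ell$ and $X_0$, real on the real axis and bounded by $2k^2$, such that every admissible solution obeys*

$$
|v-\hat v|\le Ck^2e^{-ky/M_1}\qquad(|X-X_0|\le r,\ ky\ge M). \tag{S7}
$$

*Here $M_1$ is an absolute constant.*

*Proof.* We iterate Cauchy estimates on shrinking discs, as in Neishtadt's averaging method [18]. Define $(\mathcal Tq)_s=Q_s\big[z[q]-s^2q_s\big]$ and $\varrho=M_1/k$.

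Suppose $q$ and $\tilde q$ are holomorphic, with norms at most $\epsilon$, on a disc of radius $\varrho$ inside $D$. At its centre, Cauchy's estimate and (S5) give

$$
\|\mathcal Tq\|\le CM_1^{-2},\qquad \|\mathcal Tq-\mathcal T\tilde q\|\le CM_1^{-2}\sup\|q-\tilde q\| .
$$

Choose $M_1$ so that $CM_1^{-2}\le\epsilon<1/e$. Then $q^{(n)}=\mathcal T^n0$ is defined, with norm at most $\epsilon$, on $|X-X_0|\le2r-n\varrho$. Take $n=\lfloor r/\varrho\rfloor$ and $\hat v=-z[q^{(n)}]$.

Given $X$ as in (S7), put $p=\lfloor(y-M/k)/\varrho\rfloor\le n$. On the disc of radius $p\varrho$ about $X$, the function $q^{(n-p)}$ is defined. By Lemma 1, the true $q$ is a fixed point of $\mathcal T$ there. Applying $\mathcal T^p$ to both gives $\|q-q^{(n)}\|\le2\epsilon e^{-p}$ at $X$. Now use (S5). ∎

## III. Existence, uniqueness and the Painlevé point

*Uniqueness.* By Lemma 2, the functions $v$ of two admissible solutions differ by $O(e^{-c|X|^{5/4}})$ along a ray. By (S1) their difference is polynomially bounded for $y\ge1$. Since $5/4>1$, it vanishes by (PL). The proof of Lemma 2 bounds the differences of the $q_j$, and hence of the $R_j$, in the same way. These vanish too.

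*Existence and continuity.* Take admissible solutions whose parameters converge to $\boldsymbol\ell$. Choose one point at which Lemma 1 applies to all of them. There $v$ is bounded, and $|R_j|/\ell_j$ is bounded above and below. Along a subsequence, $v$ and all $R_j/\ell_j$ converge locally uniformly in $\mathbb H$. Equation (5) passes to the limit whenever the limiting $\ell_j$ is positive.

For (6), take a closed disc in $\mathbb H$ containing the chosen point. By (S6), the $z_j$ are uniformly bounded near this disc. For small $\ell_j$ the root in (S3) therefore stays principal, and $q_j$ is bounded by Cauchy's estimate. It follows that $z_j=z+O(\ell_j^2)$, and then that $q_j=-z''/4+O(\ell_j^2)$. The $j$th term of (6) is thus

$$
\ell_j^5\big[\tfrac18(v''+3v^2)+O(\ell_j^2)\big].
$$

Since $\ell_j\le j^{-1/5}$, equation (6) passes to the limit. The mass lost from $\sum_j\ell_j^5$ reappears in $\gamma$.

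The bound $|v-v_{\rm B}|\le Cy^{-2}$ also passes to the limit, so the limit is admissible. Wires are dense in $\mathcal K$, which gives existence. Uniqueness then shows that $v$ depends continuously on $\boldsymbol\ell$.

*The point $\boldsymbol\ell=0$.* Here $v''+3v^2=-8X$. By (S1), $v\sim-\sqrt{-8X/3}$ in every closed subsector of $\mathbb H$. The function $\tilde v=-2^{9/5}y_1(2^{2/5}X)$ satisfies the same equation and has the same asymptotics.

Their difference $F$ obeys $F''=-3(v+\tilde v)F$, so $|F|\le C|X|^{-1/2}|F''|$. Iterating Cauchy's estimate with steps of length $C|X|^{-1/4}$ gives $F=O(e^{-c|X|^{5/4}})$ on the imaginary axis. Apply (PL) in a sector of opening $9\pi/10$ whose apex lies far up that axis. This gives $F=0$, which is the identity in Theorem 1(c).

## IV. Estimates on the real axis

In this section $v$ belongs to a wire, so it is analytic across $\mathbb R$. By (10), $\Phi'=\operatorname{Im}v/2\pi$ there.

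### A. A uniform tail bound

In the setting of Lemma 2, with $X_0\le-C$, put

$$
\zeta=\frac{X-X_0}r,\qquad \Lambda=\frac{kr}{2M_1},\qquad \varphi=(1-\zeta^2)e^{-\Lambda\zeta^2}.
$$

On the upper semicircle $|\zeta|=1$ we have $|\varphi|\le2(y/r)\,e^{-\Lambda+ky/M_1}$. Where $ky\ge M$ we use (S7). Elsewhere (S1) and Lemma 1 give $|v|\le Ck/y$. In both cases $|\varphi\,(v-\hat v)|\le Ck^2e^{-\Lambda}$.

Since $\hat v$ is real on the diameter, Cauchy's theorem yields

$$
\int_{X_0-r}^{X_0+r}\varphi\,\operatorname{Im}v\;dX\le Ck^2r\,e^{-\Lambda}.
$$

For real $|\zeta|\le\frac12$ we have $\varphi\ge\frac34e^{-\Lambda/4}$. Summing over a geometric sequence of points $X_0$ gives

$$
\Phi(X)\le e^{-c|X|k(X)},\qquad X\le-C. \tag{S8}
$$

### B. A uniform bound on the density

**Lemma 3.** *Suppose that both functions $-(w^2\pm w')$ are Herglotz, and that one of them has modulus at most $C_0$ at $X=i$. Then $w$ is bounded and Hölder continuous on each bounded subset of $\mathbb H$, with constants depending only on $C_0$ and the subset.*

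*Proof.* The half-sum $-w^2$ is Herglotz, so $|w'|\le|w|/2y$. Together with the hypothesis this bounds $w(i)$. Hence $|w|^2\le C/y$ on bounded sets. Applying (S1) to the two given functions and subtracting gives

$$
|w''|\le|w|^2/y .
$$

Two vertical integrations from height $1$ give $|w|\le C\log(2/y)$ for $y\le1$. Inserting this bound and integrating once more gives $|w'|\le C\log^3(2/y)$, which implies the claim. ∎

Apply the lemma to (11) with $B=A$ and $a=0$. Since $\operatorname{Im}v\le2|w|^2$, the density $\Phi'$ is locally bounded, uniformly over all wires.

This bound and (S8) pass to every $\boldsymbol\ell\in\mathcal K$. They upgrade vague convergence of the boundary measures to locally uniform convergence of the profiles. This completes Theorem 1(a), the continuity in Theorem 1(b), and the left inequality in (9).

### C. The functions $w_j^\pm$ far below the edge

Put $k_j(X)=(\ell_j^{-2}+k(X)^2)^{1/2}$. We claim that

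$$
w_j^\pm(X)/k_j(X)\to1\quad\text{as }X\to-\infty,\ \text{uniformly over wires and }j. \tag{S9}
$$

Take any sequence of wires, channels and points $X_0\to-\infty$. Consider the Herglotz functions $g(\zeta)=1+v(X_0+\zeta/k)/k^2$. By Lemma 1 and (S5) they form a normal family. Every limit is $O((\operatorname{Im}\zeta)^{-2})$ at infinity, and is therefore zero.

By (11) and (S1), the function $\hat w(\zeta)=w_j^\pm(X_0+\zeta/k_j)/k_j$ satisfies

$$
\hat w^2\mp\hat w'=1-(k/k_j)^2\,g(\zeta k/k_j)\longrightarrow1
$$

locally uniformly in $\mathbb H$. By Lemma 3, a subsequence converges uniformly on bounded subsets of $\overline{\mathbb H}$. The limit solves $\hat w^2\mp\hat w'=1$, has no poles, and has nonnegative real part. The nonconstant solutions are hyperbolic tangents, which have poles in $\mathbb H$. So the limit is $1$, and evaluation at $\zeta=0$ proves (S9).

## V. Asymptotics of the edge profiles

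For a wire, write $w_j^\pm=\alpha_j^\pm-i\pi\delta_j^\pm$ on the real axis. Here $\delta_j^+$ is the IDOS gained by duplicating channel $j$, and $\delta_j^-$ is the IDOS lost by deleting it. Thus $\alpha_j^\pm\ge0$, $\delta_j^\pm\ge0$, $\delta_j^-\le\Phi$ and $\delta_j^\pm(-\infty)=0$. The imaginary parts of (11) and (12) give

$$
2\alpha_j^\pm\delta_j^\pm=2\Phi'\pm(\delta_j^\pm)',\qquad \Phi'=T\sum_j|R_j|^2(\delta_j^++\delta_j^-). \tag{S10}
$$

For any $\boldsymbol\ell\in\mathcal K$, admissibility and the integral formula for $f_s$ imply that, along the admissible rays,

$$
v/X\to T_{\boldsymbol\ell},\qquad -8X/(3v^2)\to\gamma . \tag{S11}
$$

### A. Forbidden side: a lower bound on the profile

We first show that $\Phi_{\boldsymbol\ell}\not\equiv0$. Otherwise $v$ would be a real affine function. Its slope $T_{\boldsymbol\ell}$ would be positive, since $v$ is unbounded. Equation (6) would then make $\sum_j(2R_j-\ell_j)$ a real constant. Each $R_j$ would be constant, contradicting (5).

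Let $\ell_1>0$, and choose $X_1$ with $\Phi_{\boldsymbol\ell}(X_1)>0$. For wires converging to $\boldsymbol\ell$, put $\Sigma=2\Phi-\delta_1^-$. Then $\Phi\le\Sigma\le2\Phi$, and (S10) gives $\Sigma'=2\alpha_1^-\delta_1^-\le2\alpha_1^-\Sigma$. Hence

$$
\Phi(X)\ge\tfrac12\Phi(X_1)\exp\Big(-2\int_X^{X_1}\alpha_1^-\Big),\qquad X\le X_1 .
$$

By Lemma 3, $\alpha_1^-$ is locally bounded along the sequence. Far below the edge it is controlled by (S9), and $k_1\sim k$. In the limit,

$$
-\log\Phi_{\boldsymbol\ell}(X)\le(2+o(1))\int_X^0k(t)\,dt . \tag{S12}
$$

For $\boldsymbol\ell=0$ we use Kapaev's formula [12], in the form quoted in [2]:

$$
\operatorname{Im}y_1(-x)\sim-\text{const}\cdot x^{-1/8}\exp\big(-\tfrac15\,2^{11/4}3^{1/4}x^{5/4}\big),\qquad x\to+\infty,
$$

with a positive constant. It gives $-\log\Phi_0\sim\frac45\sqrt6\,|X|k(X)$.

This completes (9). It also proves Theorem 2(b) when $T_{\boldsymbol\ell}=0$, because then $k=o(|X|^{1/2})$.

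### B. Forbidden side: the sharp constant when $T_{\boldsymbol\ell}>0$

Now $\gamma=0$ and $\sum_j\ell_j^3<\infty$. Approximate $\boldsymbol\ell$ by its normalized truncations, and fix $0<\theta<1/2$. By (S9) and (12), there is $X_1$ such that $\alpha_j^\pm\ge(1-\theta)k_j$ and $|R_j|\asymp1/k_j$ for $X\le X_1$. Moving $X_1$ to the left makes $\sum_jk_j(X_1)^{-3}$ arbitrarily small, uniformly in the truncation.

Let $\omega$ be a bounded Lipschitz weight with $\omega(X_1)=1$ and $0\le-\omega'\le2(1-2\theta)k\omega$. Put $\mathcal J=\int_{-\infty}^{X_1}\omega\,\Phi'$, which is finite. Multiply the first equation of (S10) by $\omega$ and integrate by parts:

$$
2\theta\int_{-\infty}^{X_1}k_j\,\omega\,\delta_j^\pm\le2\mathcal J+\delta_j^+(X_1).
$$

Now use the second equation of (S10), first under the integral and then at $X_1$:

$$
\mathcal J\le\frac{CT}\theta\sum_jk_j(X_1)^{-3}\big(\mathcal J+\delta_j^+(X_1)\big)\le\tfrac12\mathcal J+C_\theta\,\Phi'(X_1).
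$$

Thus $\omega(X)\Phi(X)\le\mathcal J$ is bounded, independently of $\omega$ and of the truncation. It follows that

$$
-\log\Phi_{\boldsymbol\ell}(X)\ge2(1-2\theta)\int_X^{X_1}k(t)\,dt-O(1).
$$

Combine this with (S12) and $k^2\sim T_{\boldsymbol\ell}|X|$, and let $\theta\to0$. This proves Theorem 2(b).

### C. Allowed side

If $f(z)\sim f_\infty z^p$, then $f(tz)/f(t)\to z^p$ in a complex neighbourhood of $1$, by Vitali's theorem. Lemma 1 gives

$$
t^{-1/p}\,v(tX)\to-(-X/f_\infty)^{1/p}
$$

on an open subset of $\mathbb H$, and hence on all of $\mathbb H$. The limit has boundary imaginary part $\sin(\pi/p)\,(X/f_\infty)^{1/p}$ for $X>0$ and zero for $X<0$. Convergence of the boundary measures on $[-1,1]$, together with $\Phi_{\boldsymbol\ell}(-t)\to0$, proves Theorem 2(c).

## VI. The profile determines the parameters

Suppose that $\Phi_{\boldsymbol\ell}=\Phi_{\tilde{\boldsymbol\ell}}$. By Theorem 2(b), $T_{\boldsymbol\ell}=T_{\tilde{\boldsymbol\ell}}$. By (S11), $v=\tilde v+\sigma$ for a real constant $\sigma$, and we may assume $\sigma\ge0$. Put $b_j=\ell_j^{-2}$ and $\tilde b_j=\tilde\ell_j^{-2}+\sigma$. All these numbers are at least $1$.

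### A. A conserved quantity

Define

$$
I_b[R]=4(b-v)R^2-2RR''+R'^2,\qquad \mathcal L_b=\partial_X^3-4(b-v)\partial_X+2v' .
$$

Then $I_b[R]'=-2R\,\mathcal L_bR$. Equation (5) says that $I_{b_j}[R_j]=1$, so $\mathcal L_bR_j=4(b_j-b)R_j'$. Set

$$
P(X,b)=\frac\gamma4(v+2b)+\sum_j\Big(\frac{R_j}{b_j-b}-\frac{\ell_j^3}2\Big).
$$

Term by term, $\mathcal L_bP$ is twice the derivative of the right side of (6). Hence $\mathcal L_bP=-2$. The same holds for $\tilde P(X,b-\sigma)$, built from the second solution.

The difference $F(X,b)=P(X,b)-\tilde P(X,b-\sigma)$ therefore satisfies $\mathcal L_bF=0$. Consequently $I(b):=I_b[F]$ does not depend on $X$.

By (S3), the $j$th term of $P$ equals

$$
\tfrac12\ell_j^3\big[(1+\ell_j^2z_j)^{-1/2}(1-\ell_j^2b)^{-1}-1\big].
$$

In the region of Lemma 1 the series therefore converges to a meromorphic function of $b$. It obeys $|P|\le C(k^2+|b|)$ when $|\arg(-b)|\le3\pi/4$. So $I(b)$ is meromorphic in $\mathbb C$, and it is holomorphic and polynomially bounded in this sector.

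### B. The conserved quantity vanishes

Fix a small $\vartheta>0$. For large $k$ take $b=-k^2e^{-i\vartheta}$ and $X_0=-f(k^2)$, so that $ck^2\le|X_0|\le Ck^4$. The function $v_{\rm B}-b$ has a simple zero at $-f(-b)\in D$, at height comparable to $\vartheta|X_0|$.

By Lemma 1 and Rouché's theorem, $v-b$ has a nearby zero $X_1$, and

$$
|v(X)-b|\asymp\frac{k^2}{|X_0|}\,|X-X_1|\qquad\text{for }|X-X_1|\le c|X_0| .
$$

Lemma 1 applies to both solutions on this disc, so $F$ is bounded there by a power of $k$.

The equation $\mathcal L_bF=0$ can be written as

$$
4\sqrt{v-b}\,\big(\sqrt{v-b}\;F\big)'=-F''' .
$$

Integrate it along radii from $X_1$, where $\sqrt{v-b}\,F$ vanishes. On every smaller concentric disc this gives

$$
\sup|F|\le C\,|X_0|\,k^{-2}\,\sup|F'''| .
$$

By Cauchy's estimate, shrinking the radius by $C(|X_0|/k^2)^{1/3}$ reduces $\sup|F|$ by a factor $e$. This can be done $c(k|X_0|)^{2/3}\ge c'k^2$ times. Hence $I(b)=O(e^{-c|b|})$ on a ray inside a sector of opening $3\pi/2$. By (PL), $I\equiv0$.

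### C. Reading off the thresholds

Suppose that a number $b_*$ occurs $n$ times among the $b_j$ and $\tilde n$ times among the $\tilde b_j$. The coefficient of $(b-b_*)^{-2}$ in $I(b)$ is

$$
0=I_{b_*}\Big[\sum_{b_j=b_*}R_j-\sum_{\tilde b_j=b_*}\tilde R_j\Big].
$$

Let $X\to\infty$ along an admissible ray. By Lemma 1 and (S6), each function in the two sums is asymptotic to $1/(2\sqrt{b_*-v})$. The terms containing derivatives tend to zero by (S1). The right side therefore tends to $(n-\tilde n)^2$, so $n=\tilde n$.

The two sequences $(b_j)$ and $(\tilde b_j)$ thus coincide. If they are empty, then $\boldsymbol\ell=\tilde{\boldsymbol\ell}=0$. Otherwise (S11) gives $\gamma=\tilde\gamma$, that is,

$$
\sum_jb_j^{-5/2}=\sum_j(b_j-\sigma)^{-5/2}.
$$

This forces $\sigma=0$, and hence $\boldsymbol\ell=\tilde{\boldsymbol\ell}$.

A continuous injection of the compact space $\mathcal K$ is a homeomorphism onto its image. This completes Theorem 1(b). Criterion (8) is the case $\ell_1\to0$. ∎

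## References

[1] H. L. Frisch and S. P. Lloyd, Phys. Rev. **120**, 1175 (1960); B. I. Halperin, Phys. Rev. **139**, A104 (1965).

[2] Y. V. Fyodorov and P. Le Doussal, arXiv:2610.27154.

[3] P. Bleher and A. Deaño, Random Matrices Theory Appl. **5**, 1650004 (2016).

[4] Y. V. Fyodorov, arXiv:2611.21067.

[5] A. Grabsch, arXiv:2611.34455.

[6] M. Kontsevich, Commun. Math. Phys. **147**, 1 (1992).

[7] H. Grosse and H. Steinacker, arXiv:hep-th/0512203, hep-th/0603052 and hep-th/0607235; H. Grosse, A. Sako and R. Wulkenhaar, arXiv:1610.00526.

[8] M. Bertola and M. Cafasso, arXiv:1603.06420.

[9] A. Borodin and S. Péché, J. Stat. Phys. **132**, 275 (2008).

[10] I. M. Gelfand and L. A. Dickey, Russian Math. Surveys **30**(5), 77 (1975); T. Claeys and A. Doeraene, Stud. Appl. Math. **140**, 403 (2018).

[11] J. F. C. Kingman, J. London Math. Soc. **18**, 374 (1978).

[12] N. Joshi and A. V. Kitaev, Stud. Appl. Math. **107**, 253 (2001); A. A. Kapaev, J. Phys. A **37**, 11149 (2004).

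[13] S. V. Syzranov and L. Radzihovsky, Annu. Rev. Condens. Matter Phys. **9**, 35 (2018).

[14] G. Parisi, Phys. Lett. B **131**, 393 (1983).

[15] C. J. Earle and R. S. Hamilton, Proc. Symp. Pure Math. **16**, 61 (1970).

[16] M. M. Crum, Quart. J. Math. **6**, 121 (1955).

[17] L. Erdős, B. Schlein and H.-T. Yau, Commun. Math. Phys. **287**, 641 (2009).

[18] A. I. Neishtadt, J. Appl. Math. Mech. **48**, 133 (1984).
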